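\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dd}{\,{\rm d}}

\title{A short proof of the misclassification excess risk bounds\\
for Gibbs posteriors with a convex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a low-noise condition, \citet{mai} bounds the misclassification excess risk of a Gibbs posterior built from a convex loss, and that of its mean. The proof combines a fast-rate PAC-Bayesian theorem with a general comparison theorem for surrogate risks. We give a direct proof in three short steps, which quotes neither theorem. The assumptions force every parameter in a ball around the optimum to attain the Bayes risk, and the distance to the optimum is controlled by applying $\log t\le t-1$ to one random variable. The constant is explicit, the risk need not be convex in the parameter, and the argument also gives an exponential rate. We state one hypothesis that the original proof uses tacitly, and show that the bounds are false if it is omitted.
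\end{abstract}

\section{Introduction and motivation}

PAC-Bayesian theory \citep{mcallester,catoni,alquier} gives risk bounds for the Gibbs posterior, which reweights a prior according to an empirical loss. In classification this loss is usually a convex surrogate, chosen for computational reasons, although the quantity of interest is the probability of a wrong label. Bounds on that probability were obtained by \citet{lecue} for exponential weights with the hinge loss on a finite family. Theorem 2 of \citet{mai} treats general priors and calibrated convex losses. Our purpose is to simplify the proof of that theorem.

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$ and let $p(x)=\PP(Y=1\mid X=x)$. A classifier $\eta$ has risk $R_{0/1}(\eta)=\PP(Y\ne\eta(X))$. The least value $R^*_{0/1}$ is attained by the Bayes rule $\eta^*={\rm sign}(p-1/2)$, where ${\rm sign}(0)=1$. Indeed, conditioning on $X$ gives
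\begin{equation}\label{eq:excess}
R_{0/1}(\eta)-R^*_{0/1}=\E\big[\,|2p(X)-1|\,\mathbf 1\{\eta(X)\ne\eta^*(X)\}\big].
\end{equation}

The proof in \citet{mai} rests on two imported results. The first, Theorem 4.3 of \citet{alquier}, bounds the surrogate excess risk. It is proved with Bernstein's inequality, the Donsker--Varadhan formula and the variational characterization of the Gibbs posterior; see also \citet[Theorem 1]{riou}. The second, Theorem 3 of \citet{bjm}, converts surrogate excess risk into misclassification excess risk through the $\psi$-transform of the loss. An explicit linear comparison under Massart's noise condition is given by \citet[Proposition 1]{frank}. The posterior mean then requires a further argument, for which the surrogate risk must be convex in the parameter.

We replace the comparison theorem by a simpler fact: all parameters near the optimum attain the Bayes risk exactly. This uses calibration at a single point. It bounds the misclassification excess risk by a squared distance, so the posterior and its mean are treated together. We replace the variational argument by a cancellation: an independent draw from the competing distribution removes the normalizing constant of the posterior.

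Both ideas have precedents. That scores close to the optimum classify perfectly under low noise underlies the exponential rates of \citet{kb} and \citet{at}. The closest formulation we know is that of \citet{cv}, who use it in parameter space for support vector machines. Our cancellation is the importance sampling identity, and is a condensed form of the change of measure in \citet{zhang} and \citet{catoni}; see also \citet{gm}. Bounding the expected unnormalized posterior weight is standard in work on posterior contraction \citep{bpy,sm}. Our contribution is to observe that the assumptions of \citet{mai} already contain such a neighborhood, and to derive a short complete proof from this.

Section \ref{sc:main} contains the setting and the statements. Section \ref{sc:app} applies the argument to exponential rates, and Section \ref{sc:concl} concludes. The proofs are in Appendix \ref{sc:proofs}.

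\section{Main result}\label{sc:main}

\subsection{PAC-Bayesian framework}

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$. Let $\Theta$ be a Borel subset of a Euclidean space with norm $\|\cdot\|$. Each $\theta\in\Theta$ indexes a real score $f_\theta(x)$, jointly measurable in $(\theta,x)$, and a classifier $\eta_\theta={\rm sign}(f_\theta)$ with risk $R_{0/1}(\theta)$. For a convex function $\phi:\mathbb R\to[0,\infty)$, put
\[
\phi_i(\theta)=\phi(Y_if_\theta(X_i)),\qquad
r_n^\phi(\theta)=\frac1n\sum_{i=1}^n\phi_i(\theta),\qquad
R^\phi(\theta)=\E\,\phi_1(\theta).
\]
Let $\theta^*$ minimize $R^\phi$ on $\Theta$, and let $R^\phi_{\min}$ be the infimum of $\E\,\phi(Yf(X))$ over all measurable $f:\mathcal X\to\mathbb R$.

Write $\mathcal P(\Theta)$ for the probability measures on $\Theta$ and $\KL$ for the Kullback--Leibler divergence. Given a prior $\pi\in\mathcal P(\Theta)$ and $\lambda>0$, the Gibbs posterior and its mean are
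\[
\hat\rho({\rm d}\theta)\propto e^{-\lambda r_n^\phi(\theta)}\pi({\rm d}\theta),
\qquad
\hat\theta=\int\theta\,\hat\rho({\rm d}\theta).
\]
Unless stated otherwise, assertions about $\hat\theta$ presuppose that it indexes a classifier, that is, $\hat\theta\in\Theta$. This is automatic when $\Theta$ is convex.

\subsection{Main result}

\subsubsection{Assumptions}

The first four assumptions are those of \citet{mai}.

\begin{assume}[Bounded loss]\label{a:bdd}
$\phi(yf_\theta(x))\in[0,B]$ for all $x,y,\theta$.
\end{assume}

\begin{assume}[Lipschitz loss]\label{a:lip}
For some $L>0$ and all $x,y,\theta,\theta'$,
\[
|\phi(yf_\theta(x))-\phi(yf_{\theta'}(x))|\le L\|\theta-\theta'\|.
\]
\end{assume}

\begin{assume}[Bernstein condition]\label{a:bern}
For some $K>0$ and all $\theta\in\Theta$,
\[
\|\theta-\theta^*\|^2\le K[R^\phi(\theta)-R^\phi(\theta^*)].
\]
\end{assume}

\begin{assume}[Margin condition]\label{a:margin}
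For some $c>0$, $\PP\{0<|p(X)-1/2|<1/(2c)\}=0$.
\end{assume}

Increasing $c$ weakens the last condition, so we take $c\ge1$. As in \citet{mai}, the loss is assumed throughout to be \emph{classification-calibrated}: with $C_\zeta(\alpha)=\zeta\phi(\alpha)+(1-\zeta)\phi(-\alpha)$,
\[
\inf_{\alpha\in\mathbb R}C_\zeta(\alpha)<\inf_{\alpha(2\zeta-1)\le0}C_\zeta(\alpha)
\qquad\text{for all }\zeta\in[0,1]\setminus\{1/2\}.
\]
We use this only at $\zeta_0=1/2+1/(2c)$. Since $C_{\zeta_0}(0)=\phi(0)$, it provides a number $a>0$ with
\begin{equation}\label{eq:gamma}
\gamma:=\phi(0)-C_{\zeta_0}(a)>0.
\end{equation}
For the hinge loss, for instance, $a=1$ gives $\gamma=1/c$.

\begin{assume}[Well-specified model]\label{a:well}
$R^\phi(\theta^*)=R^\phi_{\min}$.
\end{assume}

\begin{remark}
Assumption \ref{a:well} is not listed in \citet{mai}, but it is used there. The comparison theorem of \citet{bjm} measures surrogate excess risk from $R^\phi_{\min}$, and it is applied with $R^\phi(\theta^*)$ in that place. Example \ref{ex:false} shows that the theorem is false if the assumption is simply omitted. Theorem \ref{thm:general} gives the form that holds without it.
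\end{remark}

\subsubsection{Main results}

Put $\overline C=\max(2L^2K,B)$ and
\[
G_n=\inf_{\rho\in\mathcal P(\Theta)}
\left\{\E_{\theta\sim\rho}[R^\phi(\theta)]-R^\phi(\theta^*)+\frac{\overline C\,\KL(\rho\|\pi)}{n}\right\}.
\]
The following is Theorem 2 of \citet{mai}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:bdd}--\ref{a:well} hold and let $\lambda=n/\overline C$. Then, with $\Psi=2L^2K/\gamma^2$,
\begin{align}
\E\big[\E_{\theta\sim\hat\rho}[R_{0/1}(\theta)]\big]-R^*_{0/1}&\le\Psi\,G_n,\label{eq:main1}\\
\E\big[R_{0/1}(\hat\theta)\big]-R^*_{0/1}&\le\Psi\,G_n.\label{eq:main2}
\end{align}
\end{theorem}

The proof, in Appendix \ref{sc:proofs}, has three steps. Parameters at distance less than $\gamma/L$ from $\theta^*$ attain the Bayes risk. The expected Gibbs weight of a parameter decays exponentially in its surrogate excess risk. An independent draw from $\rho$ turns this bound on the weights into a bound on the posterior.

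A small change in the first step covers misspecified models and gives a constant that depends only on $\phi$ and $c$. This variant is not needed for Theorem \ref{thm:main}.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{a:bdd}--\ref{a:margin} hold and let $\lambda=n/\overline C$. Then the left side of \eqref{eq:main1} is at most
\[
\frac{1}{c\gamma}\left\{2G_n+R^\phi(\theta^*)-R^\phi_{\min}\right\}.
\]
So is the left side of \eqref{eq:main2} if the scores are defined on the convex hull of $\Theta$ and $R^\phi$ is convex there, as it is for scores linear in $\theta$. In that case $\hat\theta$ need not lie in $\Theta$.
\end{theorem}

\begin{remark}
The notation of \citet{mai} also allows the $\pm1$-valued classifiers themselves to enter the loss, so that $f_\theta=\eta_\theta$. Assumption \ref{a:well} can then be replaced in Theorem \ref{thm:main} by $R_{0/1}(\theta^*)=R^*_{0/1}$. Indeed, the conclusion \eqref{eq:ball} of the first step follows at once from Assumption \ref{a:lip}, with $|\phi(1)-\phi(-1)|$ in place of $\gamma$. If this number is zero, Assumption \ref{a:bern} gives $\Theta=\{\theta^*\}$ and there is nothing to prove.
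\end{remark}

\subsubsection*{Examples}

The first example satisfies all the assumptions. The other two explain the role of Assumption \ref{a:well}.

\begin{exm}[Finite design]
Let $X$ be uniform on $\{1,\dots,d\}$, with $|2p(j)-1|\ge1/c$ for every $j$. Take the hinge loss, $\Theta=[-1,1]^d$ and $f_\theta(j)=\theta_j$. The Bayes rule minimizes the hinge risk among all scores, so $\theta_j^*=\eta^*(j)$ and
\[
R^\phi(\theta)-R^\phi(\theta^*)=\frac1d\sum_{j=1}^d|2p(j)-1|\,|\theta_j-\theta_j^*|\ge\frac{\|\theta-\theta^*\|^2}{2cd}.
\]
Assumptions \ref{a:bdd}--\ref{a:well} hold with $B=2$, $L=1$ and $K=2cd$.
\end{exm}

\begin{exm}[Assumption \ref{a:well} cannot be omitted]\label{ex:false}
Let $Y=1$ almost surely. Take the hinge loss, $f_\theta\equiv\theta$ and the uniform prior on $\Theta=[-2,-1]$. Assumptions \ref{a:bdd}--\ref{a:margin} hold with $\theta^*=-1$, $B=3$ and $L=K=c=1$. The left sides of \eqref{eq:main1} and \eqref{eq:main2} equal $1$. However, taking $\rho$ uniform on $[-1-1/n,-1]$ gives $G_n\le(1+3\log n)/n$. With $\Theta=\{-1\}$ one even has $G_n=0$.
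\end{exm}

\begin{exm}[For real scores, a Bayes-optimal $\theta^*$ is not enough]
Let $X$ be uniform on $[-1,1]$ and $Y={\rm sign}(X)$. Take $\phi(t)=(1-t)^2$, $f_\theta(x)=x+\theta$ and the uniform prior on $\Theta=[-1,1]$. Then $R^\phi(\theta)=1/3+\theta^2$ and $R_{0/1}(\theta)=|\theta|/2$. Thus $\theta^*=0$ attains the Bayes risk, and Assumptions \ref{a:bdd}--\ref{a:margin} hold with $B=9$, $L=6$ and $K=c=1$. Taking $\rho$ uniform on $[-1/n,1/n]$ gives $G_n=O(\log n/n)$.

The posterior density is proportional to $e^{-\lambda(\theta-m)^2}$, where $m=n^{-1}\sum_i(Y_i-X_i)\in[-1,1]$. For $\lambda\ge1$ it is therefore at most $e\sqrt\lambda$, and at least half of the mass lies in $\{|\theta|\ge1/(4e\sqrt\lambda)\}$. The left side of \eqref{eq:main1} is thus at least $1/(16e\sqrt\lambda)$, which is not $O(G_n)$.
\end{exm}

\section{Application}\label{sc:app}

Since the excess risk vanishes on a ball, the same argument shows that it becomes exponentially small once the bound of Theorem \ref{thm:main} falls below a fixed level.

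\begin{theorem}\label{thm:exp}
In the setting of Theorem \ref{thm:main}, let $\tilde\theta$ be either a draw from $\hat\rho$ or the mean $\hat\theta$. Then
\[
\E\big[R_{0/1}(\tilde\theta)\big]-R^*_{0/1}
\le\PP\big\{R_{0/1}(\tilde\theta)>R^*_{0/1}\big\}
\le\exp\left\{-\frac{n\,(2-3\Psi G_n)}{4\,\overline C\,\Psi}\right\}.
\]
\end{theorem}

\begin{remark}
If $\Theta$ has $M$ elements and $\pi$ is uniform, the choice $\rho=\delta_{\theta^*}$ gives $G_n\le\overline C\log(M)/n$. For a draw from $\hat\rho$, Theorem \ref{thm:main} then gives the rate $\log(M)/n$ of \citet[Example 1]{mai}, while Theorem \ref{thm:exp} gives $M^{3/4}e^{-n/(2\overline C\Psi)}$.
\end{remark}

\section{Concluding discussions}\label{sc:concl}

The bounds of \citet{mai} follow from convexity, Fubini's theorem and two scalar inequalities: $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $\log t\le t-1$ for $t>0$. The route is short because Assumption \ref{a:lip} holds uniformly in $x$, so that a small change of parameter cannot close the gap $\gamma$ at any point. The theorems of \citet{alquier} and \citet{bjm} cover weaker variance and noise conditions, and we do not reprove them in that generality. Theorem \ref{thm:exp} also shows how strong the present assumptions are: for a fixed model and prior with $G_n\to0$, the misclassification excess risk decays exponentially.

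\appendix
\section{Proofs}\label{sc:proofs}

We write
\[
\Ex(\theta)=R_{0/1}(\theta)-R^*_{0/1},\qquad
\Delta(\theta)=R^\phi(\theta)-R^\phi(\theta^*),\qquad
w(\theta)=e^{-\lambda[r_n^\phi(\theta)-r_n^\phi(\theta^*)]}.
\]
With $Z=\int w\dd\pi$, the posterior is $\hat\rho=w\,\pi/Z$.

\subsection{Proofs for Section \ref{sc:main}}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
\emph{Step 1: a ball of Bayes classifiers.}
By convexity and \eqref{eq:gamma}, $C_{1/2}(a)\ge\phi(0)>C_{\zeta_0}(a)$, so the affine function $\zeta\mapsto C_\zeta(a)$ is decreasing. Hence
\begin{equation}\label{eq:gap}
C_\zeta(a)+\gamma\le\phi(0)\le C_\zeta(\alpha)
\qquad\text{for }\zeta\in[\zeta_0,1],\ \alpha\le0.
\end{equation}
The second inequality follows from the first, because the convex function $C_\zeta$ cannot fall below $C_\zeta(0)=\phi(0)$ on both sides of $0$.

Put $\zeta(x)=\max\{p(x),1-p(x)\}$. Given $X=x$, a score $f$ has conditional $\phi$-risk $C_{\zeta(x)}(\eta^*(x)f(x))$. Suppose that $\Ex(\theta)>0$. By \eqref{eq:excess} and Assumption \ref{a:margin}, the set
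\[
W_\theta=\{x:\ \zeta(x)\ge\zeta_0,\ \eta_\theta(x)\ne\eta^*(x)\}
\]
has positive probability. On this set, \eqref{eq:gap} shows that the conditional risk of $a\eta^*$ is at most $\phi(0)-\gamma$ and that of $f_\theta$ is at least $\phi(0)$. By Assumption \ref{a:lip}, that of $f_{\theta^*}$ is at least $\phi(0)-L\|\theta-\theta^*\|$. By Assumption \ref{a:well}, replacing $f_{\theta^*}$ with $a\eta^*$ on $W_\theta$ cannot lower its risk, so $L\|\theta-\theta^*\|\ge\gamma$. Since $\Ex\le1$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:ball}
\Ex(\theta)\le\mathbf 1\{L\|\theta-\theta^*\|\ge\gamma\}\le\frac{L^2}{\gamma^2}\|\theta-\theta^*\|^2.
\end{equation}
The right side is convex in $\theta$, and is at most $\frac\Psi2\Delta(\theta)$ by Assumption \ref{a:bern}. So both $\int\Ex\dd\hat\rho$ and $\Ex(\hat\theta)$ are at most $\frac\Psi2\int\Delta\dd\hat\rho$, and it remains to prove
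\begin{equation}\label{eq:goal}
\tfrac12\,\E\int\Delta\dd\hat\rho\le G_n.
\end{equation}

\emph{Step 2: the expected weight.}
Fix $\theta$ and put $u_i=[\phi_i(\theta)-\phi_i(\theta^*)]/\overline C$. Assumptions \ref{a:bdd}--\ref{a:bern} give
\begin{equation}\label{eq:u}
|u_i|\le1,\qquad
\E u_i=\frac{\Delta(\theta)}{\overline C},\qquad
u_i^2\le\frac{L^2K\Delta(\theta)}{\overline C^{\,2}}\le\frac{\Delta(\theta)}{2\overline C}.
\end{equation}
Since $e^{-u}\le1-u+u^2$ on $[-1,1]$, independence yields
\begin{equation}\label{eq:weight}
\E\,w(\theta)=(\E e^{-u_1})^n\le\Big(1-\frac{\Delta(\theta)}{2\overline C}\Big)^n\le e^{-\lambda\Delta(\theta)/2}.
\end{equation}

\emph{Step 3: two draws.}
Fix $\rho$ with $\KL(\rho\|\pi)<\infty$ and let $h={\rm d}\rho/{\rm d}\pi$. Given the data, draw $\theta\sim\hat\rho$ and $\theta'\sim\rho$ independently, and set
\[
U=e^{\lambda\Delta(\theta)/2}\cdot\frac{w(\theta')}{h(\theta')}.
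\]
Given the data, the first factor has mean $Z^{-1}\int e^{\lambda\Delta/2}w\dd\pi$ and the second has mean $\int_{\{h>0\}}w\dd\pi\le Z$. The normalizing constant cancels, and Fubini's theorem with \eqref{eq:weight} gives $\E U\le1$. As $\log U\le U-1$,
\[
0\ge\E\log U=\frac\lambda2\,\E\int\Delta\dd\hat\rho-\lambda\int\Delta\dd\rho-\KL(\rho\|\pi).
\]
All terms are integrable, since $\Delta$ and $\log w$ are bounded and $\KL(\rho\|\pi)<\infty$. Dividing by $\lambda=n/\overline C$ and taking the infimum over $\rho$ gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
Neither \eqref{eq:gap} nor \eqref{eq:goal} used Assumption \ref{a:well}. The affine function $\zeta\mapsto\phi(0)-C_\zeta(a)-c\gamma(2\zeta-1)$ is nonpositive at $1/2$ and zero at $\zeta_0$, so it is nonnegative on $[\zeta_0,1]$. Now replace $f_\theta$, rather than $f_{\theta^*}$, with $a\eta^*$ on $W_\theta$. The new score has risk at least $R^\phi_{\min}$, so
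\[
R^\phi(\theta)-R^\phi_{\min}\ge c\gamma\,\E\big[(2\zeta(X)-1)\mathbf 1\{X\in W_\theta\}\big]=c\gamma\,\Ex(\theta),
\]
by \eqref{eq:gap}, \eqref{eq:excess} and Assumption \ref{a:margin}. Integrating against $\hat\rho$ and using \eqref{eq:goal} proves the first claim. The display holds for any measurable score. Applying it to $f_{\hat\theta}$ and using $R^\phi(\hat\theta)\le\int R^\phi\dd\hat\rho$ proves the second.
\end{proof}

\subsection{Proof for Section \ref{sc:app}}

\begin{proof}[\bf Proof of Theorem \ref{thm:exp}]
The first inequality holds because $\Ex\le1$. Let $q\in[0,1]$ be the conditional probability of $\{\Ex(\tilde\theta)>0\}$ given the data. The function $\theta\mapsto\exp\{\lambda\|\theta-\theta^*\|^2/(2K)\}$ is convex and at most $e^{\lambda\Delta/2}$. By \eqref{eq:ball}, it is at least $e^{\lambda/\Psi}$ wherever $\Ex>0$. For either choice of $\tilde\theta$ we therefore have $q\,e^{\lambda/\Psi}\le\int e^{\lambda\Delta/2}\dd\hat\rho$. Multiplying by $Z$ and using \eqref{eq:weight},
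\[
\E[qZ]\le e^{-\lambda/\Psi}.
\]
Take $\rho$ and $h$ as in Step 3, and let $v_i=\int u_i\dd\rho$, with $u_i$ regarded as a function of $\theta$. By Jensen's inequality,
\[
Z\ge\int\frac wh\dd\rho\ge\exp\Big\{-\sum_{i=1}^nv_i-\KL(\rho\|\pi)\Big\}.
\]
By \eqref{eq:u}, $|v_i|\le1$, $\E v_i=\int\Delta\dd\rho/\overline C$ and $v_i^2\le\int\Delta\dd\rho/(2\overline C)$. Hence $e^v\le1+v+v^2$ gives
\[
\E[Z^{-1}]\le\exp\Big\{\frac{3\lambda}2\int\Delta\dd\rho+\KL(\rho\|\pi)\Big\}.
\]
Taking the infimum over $\rho$ yields $\E[Z^{-1}]\le e^{3\lambda G_n/2}$. By the Cauchy--Schwarz inequality,
\[
\E q\le\E\sqrt q\le\big(\E[qZ]\;\E[Z^{-1}]\big)^{1/2}
\le\exp\Big\{-\frac{\lambda}{2\Psi}+\frac{3\lambda G_n}4\Big\},
\]
which is the stated bound.
\end{proof}

\end{document}
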